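# Gaussian Cognitive Interference Channels in Strong Interference: The Corner Point for All Gain Matrices and the Capacity of Parallel Z-Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—This work studies the complex Gaussian cognitive interference channel with any number of antennas, assuming strong interference at the primary receiver. It derives an outer bound that penalizes the broadcast channel bound for the primary transmitter's ignorance of the cognitive message. For every such channel, the bound gives the exact *corner point*, i.e., the largest primary rate compatible with the largest cognitive rate, and a necessary and sufficient condition for the classical "strong interference" outer bound to be capacity. It also gives the entire capacity region of parallel Z-channels with strong interference on every sub-channel. With one sub-channel this covers the gains left open by Rini, Tuninetti and Devroye. Finally, for single-antenna channels whose cross gain to the cognitive receiver lies outside a real segment ending at zero, the broadcast-based bound of those authors is capacity only when the classical bound already is. The full capacity region for general gains remains open.

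## I. INTRODUCTION

In the cognitive interference channel (CIFC) two transmitter-receiver pairs share a medium. The *cognitive* transmitter knows both messages, while the *primary* transmitter knows only its own. In Gaussian noise the cognitive user can always reach its interference-free rate, because it can pre-cancel the primary signal by dirty paper coding (DPC). A basic question is how much this costs the primary user. When the primary receiver sees strong interference, the answer has been known only in special regimes, even with single antennas.

### A. Past work

The model was introduced in [2].

**Inner bounds:** Achievable schemes combine rate splitting, superposition and binning. We use a special case of the general region in [3, Cor. IV.1], which is essentially the scheme studied in [8].

**Outer bounds:** The classical bound in strong interference [6], [7] limits the cognitive rate and the sum-rate. In [1], [3] it was intersected with the capacity region of a broadcast channel with degraded message set (BC-DMS). On numerical evidence, [1, Sec. V] suggested that this intersection could be capacity for a larger, non-Z class of channels.

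**Capacity results:** With single antennas, capacity is known in weak interference [4], [5]. The classical bound is achieved in "very strong interference" [6], in the "primary decodes cognitive" regime [3], and in a mixture of these two regimes [8]. These are sufficient conditions. To our knowledge, neither their necessity nor the corner point for general gains has been established. The analogous corner point problem for the non-cognitive channel was settled in [18].

**Z-channel:** When the cognitive receiver is free of interference and the other cross gain is $b\ge1$, capacity was found in [1], [3], [9], [10] outside the interval

$$\sqrt{1+P_2/(1+P_1)}<b<\sqrt{1+P_2(1+P_1)}+\sqrt{P_1P_2}.\tag{1}$$

A claim in [10] about part of this interval is discussed after Theorem 5.

**Techniques:** Our converse uses an auxiliary receiver, in the spirit of [16], and channel enhancement, in the spirit of [17]. Lemma 6 is a form of the matrix single-crossing argument of [13], [14], and Lemma 7 is the wiretap formula of [15]. We prove both for completeness.

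### B. Contributions and Paper Organization

All results assume strong interference at the primary receiver.

1) We derive an outer bound that contains the classical bound and the BC-DMS bound as its two extreme cases (Theorem 1).
2) For arbitrary complex gain matrices and powers, we find the corner point and determine exactly when the classical bound is capacity (Theorem 2). With single antennas, the sufficient conditions of [8] turn out to be necessary (Corollary 3), and the suggestion of [1] has a negative answer outside a real segment of gains (Corollary 4).
3) We find the capacity region of a class of parallel channels that includes all parallel Z-channels in strong interference (Theorem 5). This closes the interval (1).

Section II gives the model and the known bounds. Section III states the outer bound, and Section IV proves the capacity results. Section V revisits the numerical example of [1], and Section VI concludes. The Appendix contains the remaining proofs. Rates are in nats unless stated otherwise.

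## II. CHANNEL MODEL

### A. Gaussian Channel (G-CIFC)

The channel has complex vector inputs $X=(X_1,X_2)$ and outputs

$$Y_j=H_{j1}X_1+H_{j2}X_2+Z_j=H_jX+Z_j,\qquad j=1,2,$$

where $Z_j\sim\mathcal{CN}(0,I)$. Transmitter $i$ has average total power at most $P_i$. The messages $W_1,W_2$ are independent and uniform, the codewords are $X_1^N(W_1,W_2)$ and $X_2^N(W_2)$, and receiver $j$ decodes $W_j$. The capacity region $\mathcal C$ is the closure of the rate pairs achievable with vanishing error probability.

Throughout we assume *strong interference*:

$$H_{21}^*H_{21}\succeq H_{11}^*H_{11}.\tag{2}$$

No condition is placed on $H_{12}$ or $H_{22}$. Under (2), receiver 2 can simulate $Y_1$ once it knows $W_2$, so it can also decode $W_1$. Primary data may therefore be carried inside $W_1$. Thus $(R_1,R_2)\in\mathcal C$ implies $(R_1-\delta,R_2+\delta)\in\mathcal C$ for $0\le\delta\le R_1$. We call this *rate transfer*.

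The *scalar channel* is

$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2,\tag{3}$$

with $a\in\mathbb C$, $b\ge1$ and $P_1,P_2>0$.

### B. Parallel Z-Channels

Consider $n$ scalar sub-channels that share the two power budgets:

$$Y_{1\ell}=g_\ell T_\ell+Z_{1\ell},\qquad Y_{2\ell}=b_\ell T_\ell+c_\ell X_{2\ell}+Z_{2\ell},\qquad T_\ell=X_{1\ell}+a_\ell X_{2\ell},\tag{4}$$

with $b_\ell\ge g_\ell\ge0$ and $a_\ell,c_\ell\ge0$. The parallel Z-channel is the case $a_\ell=0$. Its gains may be complex, because phase rotations make all three of them nonnegative. For $n=1$, the class (4) includes the channel (3) with real $a$ and $0\le ab\le1$.

### C. Known Bounds

Let $M_j=H_j^*H_j$. For positive semidefinite matrices write

$$\Phi(K,M)=\log\det(I+KM),\qquad [0,K]=\{C:0\preceq C\preceq K\}.$$

Let $\mathcal K$ be the set of input covariances $K$ with $\operatorname{tr}K_{ii}\le P_i$. For $X\sim\mathcal{CN}(0,K)$, put $\Sigma_K=\operatorname{Cov}(X|X_2)$. This is the largest matrix of the form $\operatorname{diag}(\Sigma,0)$ in $[0,K]$.

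The classical outer bound $\mathcal R^{(\mathrm{SI})}$ is the compact set obtained as the union over $K\in\mathcal K$ of

$$R_1\le r(K)\triangleq\Phi(\Sigma_K,M_1),\qquad R_1+R_2\le s(K)\triangleq\Phi(K,M_2).$$

The region $\mathcal R^{(\mathrm{BC})}$ is the capacity region when the transmitters cooperate fully and receiver 2 decodes both messages. It is convex and closed under rate transfer. By [1, Appendix], it is the union over $K\in\mathcal K$ and $C\in[0,K]$ of

$$R_1\le\Phi(K,M_1)-\Phi(C,M_1),\qquad R_2\le\Phi(C,M_2),\qquad R_1+R_2\le s(K).\tag{5}$$

The outer bound of [1, Th. 1] is $\mathcal R^{(\mathrm{BC})}\cap\mathcal R^{(\mathrm{SI})}$.

For the inner bound, let $(U_0,U,X)$ be zero-mean, jointly Gaussian and independent of the noises, with $\operatorname{Cov}(X)\in\mathcal K$. Every nonnegative pair satisfying

$$R_1\le I(U;Y_1|U_0)-I(U;X_2|U_0),\tag{6a}$$
$$R_1+R_2\le I(U_0,U;Y_1)+I(X;Y_2|U_0,U),\tag{6b}$$
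$$R_1+R_2\le I(X;Y_2),\tag{6c}$$
$$R_1+R_2\le I(U_0;Y_1)+I(X;Y_2|U_0)\tag{6d}$$

lies in $\mathcal C$. Here $U_0$ carries a part of $W_2$ that both receivers decode, and $U$ is a DPC codeword. Appendix C derives (6) from [3].

## III. AUXILIARY-RECEIVER OUTER BOUND

The broadcast bound discards the fact that $X_2^N$ is independent of $W_1$. This fact constrains every observer of the inputs: no observer can learn more about $W_1$ than it could with $W_2$ given. We impose this constraint on a whole family of Gaussian observers $J^{1/2}X+Z$.

**Theorem 1. Outer bound for the G-CIFC.** *Assume (2) and let $(R_1,R_2)\in\mathcal C$. There is a $K\in\mathcal K$ with the following property. For every $M\succeq M_1$ there is a $C\in[0,K]$ such that*

$$R_1\le\Phi(K,M)-\Phi(C,M)-\max_{J\in[0,M]}\pi(J),\tag{7a}$$
$$R_1+R_2\le\Phi(K,M)-\Phi(C,M)+\Phi(C,M_2),\tag{7b}$$
$$R_1+R_2\le\Phi(K,M_2),\tag{7c}$$

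*where*

$$\pi(J)=\Phi(K,J)-\Phi(C,J)-\Phi(\Sigma_K,J).$$

*For the parallel channel (4), the statement also holds with $K,M,C,J$ all restricted to be block diagonal, with one $2\times2$ block per sub-channel.*

The proof is in Appendix B.

**Remark:** Take $M=M_1$. The choice $J=0$ gives the broadcast bound (5), up to rate transfer. The choice $J=M_1$ gives $R_1\le r(K)$, and hence $\mathcal R^{(\mathrm{SI})}$. The results below come from intermediate choices of $J$, for which $\pi(J)$ acts as the binning penalty in (6a).

## IV. NEW CAPACITY RESULTS

### A. The Corner Point and the Tightness of the Classical Bound

Fix $K$ and let $X\sim\mathcal{CN}(0,K)$. Split the signal at receiver 1 as $H_1X=V+S$, where $S=H_1\mathbb E[X|X_2]=BX_2$. With $\Omega=\operatorname{Cov}(V)$ and $\Lambda=\Omega(I+\Omega)^{-1}$, Costa's variable [11] is

$$U=V+\Lambda S=H_1X-(I-\Lambda)BX_2\triangleq AX.$$

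Its defining property is that

$$U-\Lambda Y_1=V-\Lambda(V+Z_1)\ \text{ is independent of }(Y_1,X_2).\tag{8}$$

Let $C_K=\operatorname{Cov}(X|U)$ and $\psi(C)=\Phi(C,M_2)-\Phi(C,M_1)$. Define

$$t(K)\triangleq\Phi(K,M_1)+\max_{C\in[0,C_K]}\psi(C)=\Phi(K,M_1)+\sum_i[\log\mu_i]^+,$$

where the $\mu_i$ are the eigenvalues of $(I+C_KM_1)^{-1}(I+C_KM_2)$. The equality follows from Lemma 7.

Call a point of $\mathcal R^{(\mathrm{SI})}$ *dominant* if it is Pareto-maximal in the coordinates $(R_1,R_1+R_2)$.

**Theorem 2. Corner point and tightness.** *Consider any G-CIFC satisfying (2).*

*(a) For each $K\in\mathcal K$, the pair with $R_1=r(K)$ and $R_1+R_2=\min\{s(K),t(K)\}$ is in $\mathcal C$.*

*(b) Let $R_1^{\max}=\max_{K\in\mathcal K}r(K)$, the interference-free capacity of the cognitive link. The largest $R_2$ with $(R_1^{\max},R_2)\in\mathcal C$ is*

$$\max_{K\in\mathcal K:\ r(K)=R_1^{\max}}\min\{s(K),t(K)\}-R_1^{\max}.$$

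*(c) A dominant point $(R_1,R_2)$ is in $\mathcal C$ if and only if some $K\in\mathcal K$ has $r(K)=R_1$ and $t(K)\ge s(K)=R_1+R_2$. Moreover, $\mathcal C=\mathcal R^{(\mathrm{SI})}$ if and only if this holds at every dominant point.*

*Proof:* **Converse.** Let $(R_1,R_2)\in\mathcal C$, and let $K$ be given by Theorem 1. We claim that

$$R_1=r(K)\quad\Longrightarrow\quad R_1+R_2\le t(K).\tag{9}$$

For $u>0$ take $M=M_1+u\operatorname{diag}(0,I)$, which describes the observation $Y^+=(Y_1,\sqrt uX_2+Z')$. Let $C$ be the corresponding matrix in Theorem 1. Since $\Phi(\Sigma_K,M)=r(K)=R_1$, the bound (7a) says that $\pi(J)\le\pi(M)$ for all $J\in[0,M]$.

We have $\ker M\subseteq\ker A$, so $J=M-\epsilon A^*A$ lies in $[0,M]$ for small $\epsilon>0$. The gradient of $\Phi(K,M)$ in $M$ is the error covariance $L(K,M)=(I+KM)^{-1}K$. Differentiating at $\epsilon=0$ therefore gives

$$\operatorname{tr}AL(C,M)A^*\le\operatorname{tr}A\big[L(K,M)-L(\Sigma_K,M)\big]A^*=\operatorname{tr}\operatorname{Cov}(U|Y^+)-\operatorname{tr}\operatorname{Cov}(U|Y^+,X_2).$$

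By (8), both covariances on the right equal $\operatorname{Cov}(U-\Lambda Y_1)$, so the right side is zero. Since $L(C,M)\succeq0$ has the same range as $C$, it follows that $AC=0$. Writing $\mathbb E[X|U]=\Gamma U$, we obtain

$$C=(I-\Gamma A)C(I-\Gamma A)^*\preceq(I-\Gamma A)K(I-\Gamma A)^*=C_K.$$

Now (7b) and $\Phi(C,M)\ge\Phi(C,M_1)$ give

$$R_1+R_2\le\Phi(K,M)+\max_{C\in[0,C_K]}\psi(C).$$

As $K$ does not depend on $u$, letting $u\to0$ proves (9).

Theorem 1 always gives $R_1\le r(K)$ and $R_1+R_2\le s(K)$. If $R_1=R_1^{\max}$, the first is an equality. At a dominant point both are equalities. Hence (9) proves the converse parts of (b) and (c).

**Achievability.** Fix $K$, and let $C^\star$ maximize $\psi$ on $[0,C_K]$. Write $X-\mathbb E[X|U]=X_a+X_b$, where $U,X_a,X_b$ are independent Gaussian vectors and $\operatorname{Cov}(X_b)=C^\star$. Then $X_a=\Gamma_1X+Z_0$ for some matrix $\Gamma_1$ and some $Z_0$ independent of $X$.

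Regress $X$ on $V$ and substitute $V=U-\Lambda S$. This gives $X=\Gamma_2U+X'$ with $X'$ independent of $V$. Set $U_0=\Gamma_1X'+Z_0$. Then $(U,U_0)$ and $(U,X_a)$ determine each other, so $\operatorname{Cov}(X|U,U_0)=C^\star$. Also, $(U_0,X_2)$ is independent of $V$, so $U-\Lambda Y_1$ is independent of $(Y_1,X_2,U_0)$. Consequently

$$I(U;Y_1|U_0)=I(U;Y_1,X_2|U_0)=I(U;X_2|U_0)+I(V;V+Z_1).$$

Thus the right side of (6a) is $r(K)$. Those of (6b) and (6c) are $t(K)$ and $s(K)$.

It remains to remove (6d). The inequality $\psi(C^\star)\ge\psi(C_K)$ reads $I(U_0;Y_2|U)\le I(U_0;Y_1|U)$. Therefore

$$I(U_0;Y_2)\le I(U_0;Y_2,U)\le I(U_0;Y_1,U)=I(U_0;Y_1),$$

and (6c) implies (6d). This proves (a), and with it the direct parts of (b) and (c). The last statement of (c) follows by rate transfer. ∎

**Remark:** The optimal scheme pre-cancels the primary signal in the directions with $\mu_i>1$. In the remaining directions the cognitive receiver decodes it.

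### B. Consequences for the Scalar Channel

For the channel (3) and $\alpha\in[0,1]$, with $\bar\alpha=1-\alpha$, put

$$\gamma_1(\alpha)=1+P_1+|a|^2P_2+2\operatorname{Re}\{a\}\sqrt{\bar\alpha P_1P_2},$$
$$\gamma_2(\alpha)=1+b^2P_1+P_2+2b\sqrt{\bar\alpha P_1P_2},$$
$$\gamma_3(\alpha)=\gamma_2(\alpha)+\alpha P_1\left(|1-ab|^2P_2-\frac{(b^2-1)\gamma_1(\alpha)}{1+\alpha P_1}\right).$$

The dominant points have $R_1=\log(1+\alpha P_1)$ and $R_1+R_2=\log\gamma_2(\alpha)$. Each is attained by a unique covariance $K_\alpha$, which has diagonal $(P_1,P_2)$ and off-diagonal entry $\sqrt{\bar\alpha P_1P_2}$.

**Corollary 3. Closed form.** *For the channel (3), with any $a\in\mathbb C$ and $b\ge1$, the corner point is*

$$R_1=\log(1+P_1),\qquad R_2=\log\frac{\min\{\gamma_2(1),\max\{\gamma_1(1),\gamma_3(1)\}\}}{1+P_1}.$$

*The dominant point with parameter $\alpha\in(0,1]$ is in $\mathcal C$ if and only if*

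$$\gamma_1(\alpha)\ge\gamma_2(\alpha)\quad\text{or}\quad|1-ab|^2P_2(1+\alpha P_1)\ge(b^2-1)\gamma_1(\alpha).\tag{10}$$

*Hence $\mathcal C=\mathcal R^{(\mathrm{SI})}$ if and only if (10) holds for all $\alpha\in(0,1]$.*

*Proof:* Let $K=K_\alpha$, $\sigma=\alpha P_1>0$ and $\kappa=a+\sqrt{\bar\alpha P_1/P_2}$. Then

$$U=V+\lambda X_2,\qquad\lambda=\frac{\sigma\kappa}{1+\sigma},\qquad Y_2=bU+\Big(1-ab+\frac{b\kappa}{1+\sigma}\Big)X_2+Z_2.$$

Since $C_K$ has rank one, at most one $\mu_i$ differs from 1. So $t(K)=\log\gamma_1+[\psi(C_K)]^+$. Moreover,

$$\log\gamma_1+\psi(C_K)=I(U;Y_1)+I(X;Y_2|U)=\log(1+\sigma)+I(X_2;U,Y_2),$$

and the exponential of the last expression is

$$(1+\sigma)\left(1+\frac{|\lambda|^2P_2}{\sigma}+\Big|1-ab+\frac{b\kappa}{1+\sigma}\Big|^2P_2\right)=\gamma_3.$$

To check this identity, expand using $\gamma_1=1+\sigma+|\kappa|^2P_2$ and $\gamma_2=1+b^2\sigma+|1-ab+b\kappa|^2P_2$. Thus $t(K_\alpha)=\log\max\{\gamma_1,\gamma_3\}$, and Theorem 2 applies. The point $\alpha=0$ is always achieved by beamforming. ∎

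The sufficiency of (10) is due to [8], building on [3], [6]. The necessity is new. Together with [4], [5], the corollary gives the corner point of every scalar G-CIFC.

**Corollary 4. Reach of the BC-based bound.** *For the channel (3) with $b\ge1$ and $a\in\mathbb C\setminus[-\sqrt{P_1/P_2},\,0]$, we have $\mathcal C=\mathcal R^{(\mathrm{BC})}\cap\mathcal R^{(\mathrm{SI})}$ if and only if $\mathcal C=\mathcal R^{(\mathrm{SI})}$.*

*Proof:* The "if" part is immediate. For the other, let $\mathcal N$ be the set of $\alpha\in(0,1]$ at which (10) fails. It is open in $(0,1]$. Suppose it is nonempty, and put $\alpha_0=\sup\mathcal N$, $K=K_{\alpha_0}$ and $m=\min\{s(K),t(K)\}$. We use the coordinates $(R_1,R_1+R_2)$.

The assumption on $a$ gives $\lambda\ne0$. Hence

$$\rho\triangleq\Phi(K,M_1)-\Phi(C^\star,M_1)\ge I(U;Y_1)=r(K)+I(U;X_2)>r(K).$$

Also $m>r(K)$, because $s(K)>r(K)$ and $t(K)\ge\rho$. By (5), $\mathcal R^{(\mathrm{BC})}$ contains $(\min\{\rho,m\},m)$. It also contains $(0,\log\gamma_2(0))$, and $\log\gamma_2(0)>m$. By convexity it contains a point that exceeds $(r(K),m)$ in both coordinates.

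If $\alpha_0\in\mathcal N$, then $\alpha_0=1$ and $m<s(K)$. For small $\epsilon>0$ the point $(r(K),m+\epsilon)$ then lies in both outer bounds but beyond the corner point.

If $\alpha_0\notin\mathcal N$, then $m=s(K)$. So $\mathcal R^{(\mathrm{BC})}$ contains all dominant points with $\alpha$ close to $\alpha_0$. Some of these have $\alpha\in\mathcal N$ and are not in $\mathcal C$. ∎

### C. Parallel Z-Channels

**Theorem 5. Capacity of parallel channels.** *The capacity region of the channel (4), with $b_\ell\ge g_\ell\ge0$ and $a_\ell,c_\ell\ge0$, is the union of the sets of nonnegative pairs satisfying*

$$R_1\le\sum_\ell\log\frac{(1+g^2p^2)\cos^2(\beta-\phi)}{1+g^2p^2\cos^2\beta},\tag{11a}$$
$$R_1+R_2\le\sum_\ell\log\frac{(1+g^2p^2)\big(1+(bp\cos\beta+cq\cos(\beta-\phi))^2\big)}{1+g^2p^2\cos^2\beta},\tag{11b}$$
$$R_1+R_2\le\sum_\ell\log\big(1+b^2p^2+c^2q^2+2bcpq\cos\phi\big).\tag{11c}$$

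*Every symbol inside a sum carries the index $\ell$. The union is over $p_\ell,q_\ell\ge0$ and $0\le\phi_\ell\le\beta_\ell\le\pi/2$ such that*

$$\sum_\ell(p^2+a^2q^2-2apq\cos\phi)\le P_1,\qquad\sum_\ell q^2\le P_2.\tag{12}$$

*Proof:* **Achievability.** Use (6) with $U_0$ constant. On each sub-channel take independent $U,\tilde U\sim\mathcal{CN}(0,1)$ and set

$$T=p\big(U\sin\beta+\tilde U\cos\beta\big),\qquad X_2=q\big(U\sin(\beta-\phi)+\tilde U\cos(\beta-\phi)\big).$$

Then $I(U;X_2)\le-\log\cos^2(\beta-\phi)$, and (6) yields (11).

**Converse.** Apply the block diagonal form of Theorem 1 with $M=M_1$. Each bound in (7) is a sum over sub-channels, so we may treat one block at a time. We use the coordinates $(T,X_2)$.

Let the block of $K$ have diagonal $(p^2,q^2)$ and off-diagonal entry of modulus $pq\cos\phi_0$, with $\phi_0=\pi/2$ if $pq=0$. Let the block of $C$ have diagonal $(p^2\cos^2\beta_0,\ q^2\cos^2\delta)$. All three angles lie in $[0,\pi/2]$.

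If $pq>0$, positivity of $C$ and $K-C$ gives $\cos\phi_0\le\cos\beta_0\cos\delta+\sin\beta_0\sin\delta$. Hence $\delta\ge[\beta_0-\phi_0]^+$, which is trivial when $pq=0$. The block's contribution to $\Phi(C,M_2)$ is therefore at most

$$\log\big(1+(bp\cos\beta_0+cq\cos[\beta_0-\phi_0]^+)^2\big).\tag{13}$$

Let $J$ describe the observation $\sqrt jT+Z$, where $0\le j\le g^2$. Put $u=1+jp^2$ and $u_1=1+g^2p^2$. The block's contribution to $\pi(J)$ is $\log\big(u/Q(u,\phi_0,\beta_0)\big)$, where

$$\begin{aligned}Q(u,\phi,\beta)&\triangleq(\sin^2\beta+u\cos^2\beta)(\cos^2\phi+u\sin^2\phi)\\&=u\cos^2(\beta-\phi)+(\sin\beta\cos\phi-u\cos\beta\sin\phi)^2.\end{aligned}\tag{14}$$

We now choose $j$ and $(\phi,\beta)$, always with $\phi\le\phi_0$. This last condition ensures that (12) holds and that (7c) implies (11c). Define $\beta_1\in[\phi_0,\pi/2]$ by $\tan\beta_1=u_1\tan\phi_0$.

*Case 1: $\beta_0\le\phi_0$.* Take $\phi=\beta=\beta_0$ and $j=0$. The terms of (7a) and (11a) agree. By (13), the term of (7b) is at most that of (11b).

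*Case 2: $\phi_0<\beta_0\le\beta_1$.* Take $(\phi,\beta)=(\phi_0,\beta_0)$ and $u=\tan\beta_0/\tan\phi_0\in(1,u_1]$. By (14) the penalty is $-\log\cos^2(\beta-\phi)$. The same two conclusions follow.

*Case 3: $\beta_0>\beta_1$.* Take $(\phi,\beta)=(\phi_0,\beta_1)$ and $j=g^2$. The term of (7a) is $\log(1+g^2p^2\sin^2\phi_0)$. By (14) at $(u_1,\phi_0,\beta_1)$, it equals the term of (11a).

For (11b) in this case, it suffices by (13) to show that $(1+y^2)/(1+x^2)$ is nonincreasing in $\theta\in(\beta_1,\pi/2)$, where

$$x=gp\cos\theta,\qquad y=bp\cos\theta+cq\cos(\theta-\phi_0).$$

Put

$$w=-\frac{xx'}{1+x^2}=\frac{x^2\tan\theta}{1+x^2}.$$

Define $\phi_*$ by $\tan\phi_*=(\tan\theta)/u_1$. Then $w=\tan(\theta-\phi_*)$ and $\phi_*\ge\phi_0$, so $\tan(\theta-\phi_0)\ge w$. Using $b\ge g$,

$$-y'\ge wy+bp\cos\theta\,(\tan\theta-w)\ge wy+\frac{x\tan\theta}{1+x^2}.$$

Multiplying by $y\ge x$ gives $-yy'\ge w(1+y^2)$. This is the required monotonicity. Summing over the sub-channels completes the proof. ∎

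**Remark:** For $n=1$, $a=0$ and $g=c=1$, Theorem 5 gives the capacity of the Z-channel throughout (1). Plain superposition is the choice $\phi=\beta$ at full power, and it is not enough there.

Indeed, with this choice and $\beta>0$, (11c) is strictly smaller than (11b) exactly when $b^2<1+P_2+2b\sqrt{P_1P_2}\cos\beta$. Under (1) this holds for small $\beta>0$. Such a $\beta$ gives a boundary point of the superposition region, because (11a) increases and (11c) decreases along $\phi=\beta$. Lowering $\phi$ by $\epsilon$ raises (11c) at order $\epsilon$, and raising $\beta$ by $O(\epsilon^2)$ restores (11a). The optimality of superposition, claimed for $b\ge\sqrt{1+P_2}$ in [10, Th. 3], therefore holds only beyond the interval (1).

## V. NUMERICAL RESULT

The example in [1, Sec. V] has $a=0.01$, $b=10$ and $P_1=P_2=5$. Here $\gamma_1(1)=6.0005$, $\gamma_2(1)=506$ and $\gamma_3(1)=31.20875$. By Corollary 3, the largest primary rate at $R_1=\log6$ is $\log(31.20875/6)$, or about $2.379$ bits.

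The outer bound of [1] allows more. Let $X_1=\sqrt5\,U$ and $X_2=0.06\,U+\sqrt{4.9964}\,\tilde U$, with $U,\tilde U$ independent and standard, and take $C=\operatorname{Cov}(X|U)$. Then (5) contains $(\log6,\log5.9964)$, and so does $\mathcal R^{(\mathrm{SI})}$. This primary rate is about $2.584$ bits, so the bound is loose by at least $0.2$ bit at the corner.

The gap is hard to see in a plot because the boundary is almost vertical there. The pair $(\log(1+5/1.0005),\log6)$ is achievable by (6) with independent inputs and $U=X_1$, and its cognitive rate is within $10^{-3}$ bit of $\log6$. Since $0\le ab\le1$, Theorem 5 gives the entire capacity region of this channel.

## VI. CONCLUSION

Testing the independence of the messages at a family of auxiliary receivers recovers a binning penalty that the broadcast bound misses. In strong interference, this determines the corner point and the exact conditions for tightness of the classical bound, for any number of antennas. It also determines the capacity region of parallel Z-channels. We have not determined the rest of the boundary for general gains, nor treated parallel channels that mix weak and strong sub-channels.

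## APPENDIX

### A. Two Lemmas

Recall that $L(K,M)=(I+KM)^{-1}K$ is the gradient of $\Phi(K,M)$ in $M$. It has the same range as $K$, and

$$L(L(K,M),\Delta)=L(K,M+\Delta).$$

The map $C\mapsto L(C,M)$ is an order isomorphism from $[0,K]$ onto $[0,L(K,M)]$. To see this, restrict to the range of $K$, write $L(C,M)=(C^{-1}+M)^{-1}$ for $C\succ0$, and extend by continuity. Integrating the gradient then shows that

$$\Phi(C,M)-\Phi(C,J)\ \text{ is nondecreasing in }C\text{ whenever }0\preceq J\preceq M.\tag{15}$$

For $M\succeq0$, let $Y_M^N$ be the output of the memoryless channel $M^{1/2}X+Z$. Any channel $HX+Z$ with $H^*H=M$ is equivalent to it. Two observations with parameters $M$ and $\Delta$ and independent noises are jointly equivalent to one with parameter $M+\Delta$.

**Lemma 6.** *Let $(W,X^N)$ be independent of the noise, with $\frac1N\sum_i\mathbb E\operatorname{Cov}(X_i|W)\preceq K$, where $i$ indexes time. Put $F(M)=\frac1NI(X^N;Y_M^N|W)$. For each $M\succeq0$ there is a $C\in[0,K]$ such that*

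$$F(M')-F(M)\le\Phi(C,M')-\Phi(C,M)$$

*for all $M'\succeq M$ and all $M'\in[0,M]$.*

*Proof:* Let $e_i=X_i-\mathbb E[X_i|W,Y_M^N]$ and $E(M)=\frac1N\sum_i\mathbb E[e_ie_i^*]$. An additional observation with parameter $\Delta\succeq0$ provides $\Delta^{1/2}e_i+Z_i'$. Estimating $e_i$ from it by the best time-invariant linear map gives

$$E(M+\Delta)\preceq L(E(M),\Delta).\tag{16}$$

Since $E(0)\preceq K$, we get $E(M)\preceq L(K,M)$. So $E(M)=L(C(M),M)$ for a unique $C(M)\in[0,K]$. By (16), $C(M+\Delta)\preceq C(M)$.

Let $M_\tau=M+\tau(M'-M)$. The I-MMSE identity [12] states that the derivative of mutual information in the signal-to-noise ratio of a complex Gaussian channel equals the minimum mean-square error. Applying it conditionally on $W$ and on the weaker of the two observations gives

$$F(M')-F(M)=\int_0^1\operatorname{tr}\big[L(C(M_\tau),M_\tau)(M'-M)\big]\,d\tau.$$

If $M'\succeq M$, then $C(M_\tau)\preceq C(M)$. If $M'\preceq M$, then $C(M_\tau)\succeq C(M)$. In either case, replacing $C(M_\tau)$ by $C=C(M)$ can only increase the integrand. ∎

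**Lemma 7.** *For $\bar C,M,M'\succeq0$,*

$$\max_{C\in[0,\bar C]}\big[\Phi(C,M')-\Phi(C,M)\big]=\inf_{D\succeq M,\ D\succeq M'}\big[\Phi(\bar C,D)-\Phi(\bar C,M)\big]=\sum_i[\log\mu_i]^+,$$

*where the $\mu_i$ are the eigenvalues of $(I+\bar CM)^{-1}(I+\bar CM')$.*

*Proof:* By (15), the maximum is at most the infimum. Suppose first that $\bar C\succ0$. Choose an invertible $\Theta$ with

$$\Theta^*(\bar C^{-1}+M)\Theta=I,\qquad\Theta^*(\bar C^{-1}+M')\Theta=\operatorname{diag}(\mu_i).$$

Let $\Theta_+$ consist of the columns with $\mu_i>1$. The matrices

$$D=M+(\Theta^*)^{-1}\operatorname{diag}([\mu_i-1]^+)\Theta^{-1},\qquad C=\Theta_+(\Theta_+^*\bar C^{-1}\Theta_+)^{-1}\Theta_+^*$$

are feasible, with $C=0$ if there is no such column. Both give the value $\sum_i[\log\mu_i]^+$.

For singular $\bar C$, apply this to $\bar C+\epsilon I$. The maximum and the sum are continuous in $\bar C$, and the infimum is nondecreasing in $\bar C$ by (15). ∎

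### B. Proof of Theorem 1

Take a sequence of codes with vanishing error probability and rates tending to $(R_1,R_2)$. Let $K_N$ be the time-averaged second moment matrix of the input. Let $\Sigma_N\preceq K_N$ be its averaged conditional covariance given $W_2$, which has the form $\operatorname{diag}(\cdot,0)$. Along a subsequence, $K_N\to K\in\mathcal K$ and $\Sigma_N$ converges to a matrix below $\Sigma_K$.

Define

$$F_0(M)=\tfrac1NI(X^N;Y_M^N),\qquad F_k(M)=\tfrac1NI(X^N;Y_M^N|W_k),\quad k=1,2.$$

Then $F_0(M)-F_k(M)=\frac1NI(W_k;Y_M^N)$. Lemma 6 and (15) give, for $J\in[0,M]$,

$$F_0(M)-F_0(J)\le\Phi(K_N,M)-\Phi(K_N,J),\qquad F_2(J)\le\Phi(\Sigma_N,J).\tag{17}$$

The messages are independent, so $I(W_1;Y_J^N)\le I(W_1;Y_J^N|W_2)$. That is,

$$F_0(J)\le F_1(J)+F_2(J)\qquad\text{for every }J\succeq0.\tag{18}$$

Fix $M\succeq M_1$. Let $C_N\in[0,K_N]$ be given by Lemma 6 for $F_1$ at $M$. Along a further subsequence, $C_N\to\bar C\in[0,K]$.

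*Cognitive rate.* By Fano's inequality, data processing and (18), for $J\in[0,M]$,

$$R_1-o(1)\le F_0(M)-F_1(M)\le[F_0(M)-F_0(J)]+[F_1(J)-F_1(M)]+F_2(J).$$

Using (17) and Lemma 6 and passing to the limit,

$$R_1\le\Phi(K,M)-\Phi(K,J)-\big[\Phi(\bar C,M)-\Phi(\bar C,J)\big]+\Phi(\Sigma_K,J).\tag{19}$$

*First sum-rate.* By Fano's inequality and (18), $R_2-o(1)\le F_0(M_2)-F_2(M_2)\le F_1(M_2)$. So for any $D$ with $D\succeq M$ and $D\succeq M_2$,

$$R_1+R_2-o(1)\le F_0(M)+F_1(D)-F_1(M).$$

In the limit,

$$R_1+R_2\le\Phi(K,M)+\Phi(\bar C,D)-\Phi(\bar C,M).$$

Take the infimum over $D$. By Lemma 7, (7b) holds for some $C\in[0,\bar C]$. By (15), replacing $\bar C$ with this $C$ only weakens (19), and this gives (7a).

*Second sum-rate.* Given $W_2$, the input $X_2^N$ is known, so (2) implies $F_2(M_1)\le F_2(M_2)$. By (18), $R_1-o(1)\le F_2(M_1)$. Hence

$$R_1+R_2-o(1)\le F_2(M_1)+F_0(M_2)-F_2(M_2)\le F_0(M_2),$$

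and (17) gives (7c).

*Parallel channels.* Restrict $M,J,D,\Delta$ to be block diagonal, and replace $K_N$, $\Sigma_N$ and $E(M)$ by their block diagonal parts. Inequality (16) holds block by block, because each block of $e_i$ can be estimated from the same block of the new observation. The I-MMSE integrand and the power constraints involve only diagonal blocks. Applying Lemma 7 to each block, the rest of the proof is unchanged. ∎

### C. Derivation of (6)

In [3, Cor. IV.1], applied to Gaussian inputs as in that paper, take $U_{2c}=U_0$, $U_{1c}=U$, $U_{2pb}=X_1$ and $U_{1pb}$ constant. Give the last two variables zero message and binning rates, and give $U$ the binning rate $I_b=I(U;X_2|U_0)$. That result then states that $(R_1,R_c+R_p)$ is achievable if

$$\begin{aligned}
R_1&\le I(U;Y_1|U_0)-I_b, & R_1+R_c&\le I(U_0,U;Y_1)-I_b,\\
R_1&\le I(X;Y_2|X_2,U_0), & R_p&\le I(X;Y_2|U_0,U)+I_b,\\
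R_1+R_p&\le I(X;Y_2|U_0), & R_1+R_p+R_c&\le I(X;Y_2).
\end{aligned}$$

By (2),

$$I(U;Y_1|U_0)-I_b\le I(X;Y_1|X_2,U_0)\le I(X;Y_2|X_2,U_0).$$

So the bound $R_1\le I(X;Y_2|X_2,U_0)$ is redundant, and the right side of (6a) is at most those of (6b)–(6d).

Let $R_1$ meet (6a) with equality, and let $R_2\ge0$ satisfy (6b)–(6d). The choice $R_c=\min\{R_2,I(U_0;Y_1)\}$ and $R_p=R_2-R_c$ satisfies all six constraints. Rate transfer gives the rest of (6). ∎
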